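# On the Separation of Membership Inference from Strong Membership Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning model may reveal that a record was used in training without revealing how that record differs from its neighbors. Zhao et al. formalized this by proving that a successful membership inference attack can have zero advantage at *strong* membership inference, where the non-member is drawn from a small ball around a member. Their proof builds a special domain from well-separated pairs of points. We show that this construction is unnecessary. A classifier that is confident exactly in the vicinity of its training data gives the separation by one union bound, for every metric, every labeling, and every distribution whose balls have small mass. On the Boolean cube, the membership advantage is exponentially close to 1 and the strong membership advantage is exactly 0.

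## 1. Introduction

Query access to a trained model can expose the data behind it. In a membership inference (MI) attack, the adversary uses the model's answers to decide whether a given record was in the training dataset [3, 4]. The usual experiment compares a member with an independent sample, which tends to be far from all members. Zhao et al. [1] studied strong membership inference (SMI), in which the comparison is with a nearby record. Their main separation result, Theorem 1 of [1], says that for some domain, distribution, radius, dataset and classifier, a single algorithm has non-negligible MI advantage and zero SMI advantage.

The only earlier proof we know is the one in Appendix D of [1]. It packs points at mutual distance greater than $3r$ and gives each a nearby twin with the same label. Three triangle-inequality arguments show that no point has another neighbor. The false positive probability is then computed and bounded by Bernoulli's inequality.

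The geometry is there because the attack in [1] tests whether the prediction is *correct*. Every neighbor of a member must then receive its true label, so balls carrying different labels have to be kept apart. We test whether the prediction is *confident*. Balls may now overlap freely, labels play no role, and no domain needs to be constructed.

Our contributions are as follows.

- We prove the separation in a few lines, using no external result (Theorem 1). The proof works for any distribution with small balls. For $k$ classes, it raises the MI advantage from the bound $\frac{k-1}{2k}$ of [1] to nearly 1.
- We check that nothing is lost. The same argument recovers the hard-label version in the proof of [1] (Corollary 1). On a suitable domain, our classifier also gives *every* SMI adversary zero advantage (Proposition 1).
- We explain why the companion claim that attribute inference implies SMI [1, Theorem 2] is not reproved here: at a fixed small radius, it has a counterexample (Proposition 2).

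The proof of the separation is complete in Section 2 and does not depend on the appendices.

## 2. Formal Treatment of Membership and Strong Membership Inference

We recall the setting of [1] and then prove the theorem.

### 2.1. Notation and Definitions

**Feature Space.** Feature vectors lie in $\mathbb{D}^m$, where $\mathbb{D}\subseteq\mathbb{R}$. This space carries a metric $d$ and a distribution $\mathcal{D}$. A concept $c$ assigns each vector one of $k\ge2$ labels, written as standard basis vectors of $\mathbb{R}^k$. The dataset $X=(\mathbf{x}_1,\dots,\mathbf{x}_n)$ consists of $n$ independent draws from $\mathcal{D}$.

**Machine Learning Models.** A classifier $h$ turns the labeled dataset into a model $h_X$. The model maps each point of $\mathbb{D}^m$ to a probability vector over the $k$ classes.

**Definition 1 (Balls and Ball Mass).** For $r>0$, let

$$
B(\mathbf{z},r)=\{\mathbf{x}\in\mathbb{D}^m : d(\mathbf{x},\mathbf{z})\le r\},
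\qquad
\beta=\sup_{\mathbf{z}\in\mathbb{D}^m}\mathcal{D}\big(B(\mathbf{z},r)\big).
$$

As in [1], we assume that $\mathcal{D}$ can be conditioned on the ball around any training vector.

### 2.2. Formal Results: Relationship between MI and SMI

In both experiments below, a uniform bit $b$ determines how a challenge $\mathbf{x}$ is drawn. The adversary sees $\mathbf{x}$ and $c(\mathbf{x})$, may query $h_X$, and returns a bit $b'$. It *accepts* if $b'=1$.

**Experiment 1 (MI [4, 1]).**

1. If $b=1$, the challenge is a uniformly chosen entry of $X$.
2. If $b=0$, the challenge is a fresh draw from $\mathcal{D}$.

**Experiment 2 ($r$-SMI [1]).**

1. Choose an entry $\mathbf{x}_0$ of $X$ uniformly.
2. If $b=1$, the challenge is $\mathbf{x}_0$.
3. If $b=0$, the challenge is drawn from $\mathcal{D}$ conditioned on $B(\mathbf{x}_0,r)$.

**Definition 2 (Advantage).** The advantages $\mathrm{Adv}_{\mathrm{MI}}$ and $\mathrm{Adv}_{\mathrm{SMI}}$ are the values of

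$$
\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0]
$$

in Experiments 1 and 2, respectively.

**Theorem 1.** *Fix any feature space, metric, distribution, concept and radius $r>0$. There are a classifier $h$ with zero training error and a one-query algorithm $\mathcal{A}$ such that, for every dataset $X$ of size $n$,*

$$
\mathrm{Adv}_{\mathrm{MI}}(\mathcal{A})\ge 1-n\beta
\qquad\text{and}\qquad
\mathrm{Adv}_{\mathrm{SMI}}(\mathcal{A})=0.
$$

*In particular, for the uniform distribution on $\{0,1\}^m$ with Hamming distance and $r=1$, the MI advantage is at least $1-n(m+1)2^{-m}$.*

*Proof.* Let $U=\bigcup_{i=1}^n B(\mathbf{x}_i,r)$, and let $\mathbf{u}=(1/k,\dots,1/k)$. Define

$$
h_X(\mathbf{x})=
\begin{cases}
\text{the label of the training vector nearest to }\mathbf{x}, & \mathbf{x}\in U,\\
\mathbf{u}, & \mathbf{x}\notin U,
\end{cases}
$$

with ties broken by index. Each training vector receives its own label. Let $\mathcal{A}$ accept when $h_X(\mathbf{x})\ne\mathbf{u}$. Since $\mathbf{u}$ is not a label, $\mathcal{A}$ accepts exactly the points of $U$.

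In Experiment 2, the challenge lies in $B(\mathbf{x}_0,r)\subseteq U$ for both values of $b$. Hence $\mathrm{Adv}_{\mathrm{SMI}}(\mathcal{A})=1-1=0$.

In Experiment 1, every member lies in $U$. Hence $\mathrm{Adv}_{\mathrm{MI}}(\mathcal{A})=1-\mathcal{D}(U)\ge1-n\beta$, by the union bound.

Finally, a Hamming ball of radius 1 has $m+1$ points, so $\beta=(m+1)2^{-m}$ on the cube. ∎

**Recovering the Original Statement.** Given $n$, choose $m$ with $2^m\ge 2n(m+1)$. On the cube, $\mathcal{A}$ then has MI advantage at least $1/2$ and SMI advantage 0, which proves Theorem 1 of [1]. The bounds hold for each dataset, so they also hold on average over $X\leftarrow\mathcal{D}^n$. If $n$ is polynomial in $m$, the MI advantage is $1-2^{-\Omega(m)}$.

**The Neighbors Are Genuine.** One could force zero SMI advantage by making every ball a single point. Our example does not rely on this: on the cube, the $b=0$ challenge differs from $\mathbf{x}_0$ with probability $m/(m+1)$. Theorem 1 also holds if the $b=0$ challenges are conditioned to lie outside $X$, whenever that conditioning is defined. All SMI challenges remain in $U$, and discarding the accepted points of $X$ cannot raise the false positive rate in MI.

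**Observation 1.** *The separation needs only that the attack accept the entire $r$-neighborhood of the training dataset and reject most fresh samples. The arrangement of the balls and their labels is irrelevant.*

## 3. Related Work

Shokri et al. [3] introduced MI attacks on machine learning models, and Experiment 1 is due to Yeom et al. [4]. A first version of SMI was proposed and tested experimentally by Zhao, Asghar, Bhaskar and Kaafar [2]. Salem et al. [11] give a systematic account of reductions and separations among other inference games.

The closest work is [1]. The theorem, and the idea of extending each training label to the surrounding $r$-ball, come from there. Our classifier is a nearest neighbor rule with distance rejection, a classical device in pattern recognition [6]. Our adversary is the maximum-confidence attack of Salem et al. [5], which [1] evaluates experimentally but does not use in its proof. What we add is the observation that combining these two removes the packing, the twins and the case analysis.

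The set $U$ also has precedents. Long et al. [7] identify vulnerable records by their expected number of neighbors in the training dataset, a quantity analogous to $n\beta$. Tao and Shokri [8] and Mangaokar et al. [9] study notions of membership under which proximity to a training record suffices. Liu et al. [10] show experimentally that near-duplicates cause MI attacks to accept non-members.

## 4. Conclusion

An attack that detects proximity to the training dataset succeeds at MI whenever fresh samples are rarely close to that dataset. It fails at SMI because both challenges are close by definition. These two facts are the entire proof of the separation. It would be interesting to determine which additional assumptions on the model allow attribute inference to be reduced to SMI at small radii.

## Appendix A. Hard Labels and Arbitrary Adversaries

The framework of [1] allows confidence vectors, but the model in its proof returns only labels. We recover that extra feature here, and then extend the SMI conclusion to all adversaries.

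**Blocks.** Fix $r>0$ and integers $m,N\ge1$. Let $\mathbb{D}$ be the union of the pairs $\{3jr,\,3jr+r\}$ for $1\le j\le N$, and let $\mathcal{D}$ be uniform on $\mathbb{D}^m$. A *block* is a product of $m$ such pairs, and $c$ is any concept that is constant on each block. Let $d$ be any conserving metric, meaning that

$$
\max_j|x_j-y_j|\le d(\mathbf{x},\mathbf{y})\le\sum_j|x_j-y_j|.
$$

By the first inequality, each $r$-ball lies within one block, so $\beta\le N^{-m}$. By the second, each $r$-ball contains at least $m$ points besides its center.

Take $h_X$ and $U$ from Theorem 1. Define a hard-label model $g_X$ by drawing, at training time, one label from the probability vector $h_X(\mathbf{x})$ for each $\mathbf{x}$.

**Corollary 1.** *Against $g_X$, the algorithm that accepts when $g_X(\mathbf{x})=c(\mathbf{x})$ has SMI advantage 0 and MI advantage at least $(1-1/k)(1-nN^{-m})$.*

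*Proof.* A point of $U$ shares a block with its nearest training vector, so it is always accepted. This gives SMI advantage 0. Any other point is accepted with probability $1/k$, so the MI advantage is $(1-1/k)(1-\mathcal{D}(U))$, where $\mathcal{D}(U)\le nN^{-m}$. ∎

Taking $N^m\ge2n$ gives the bound $\frac{k-1}{2k}$ of [1], with the same attack, for all $r$, $k$, $n$ and $m$.

**Proposition 1.** *In the block setting, let $d(\mathbf{x},\mathbf{y})=\max_j|x_j-y_j|$ and $X\leftarrow\mathcal{D}^n$. Every adversary has SMI advantage 0 against $h_X$ and against $g_X$, even with unlimited queries and computation.*

*Proof.* The $r$-balls are now exactly the blocks. Condition on the block of each training vector, on the index $i$ chosen in Experiment 2, and on the coins used for $g_X$. This fixes both models as functions on $\mathbb{D}^m$. For either value of $b$, the challenge is uniform on the block of $\mathbf{x}_i$. The adversary's view therefore has the same distribution in both cases. ∎

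## Appendix B. Relationship between Attribute Inference and SMI

In attribute inference (AI), the challenge is drawn as in Experiment 1, but some coordinates are hidden and the adversary must recover them. The advantage is the success probability when $b=1$ minus that when $b=0$.

Let $\epsilon(r)$ be the best advantage, without the model, in distinguishing $\mathbf{x}\leftarrow\mathcal{D}$ from a draw of $\mathcal{D}$ conditioned on $B(\mathbf{x},r)$, given one of the two. Theorem 2 of [1] asserts that, when $\epsilon(r)$ is negligible, AI advantage $\delta$ yields SMI advantage $\delta+\epsilon(r)$. The calculation given there bounds the SMI advantage from above, whereas a lower bound is needed. It also applies $\epsilon(r)$ to an adversary that has the model. Randomized response [12] gives a counterexample at $r=1$, even though that ball contains both completions of a record with one hidden bit.

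**Proposition 2.** *Let $\mathcal{D}$ be uniform on $\{0,1\}^m$, $m\ge2$, with Hamming distance, a constant concept, $k=2$ and $n=r=1$. Then $\epsilon(1)=0$. There is a randomized classifier for which any single hidden coordinate can be inferred with AI advantage $1/4$, while every SMI adversary has advantage at most $1/\sqrt{3m}$.*

*Proof.* A uniform point of the ball around a uniform center is uniform, so $\epsilon(1)=0$.

The learner obtains $\mathbf{z}$ by flipping each bit of the training vector independently with probability $1/4$. Its model assigns $\mathbf{y}$ to the class $\langle\mathbf{y},\mathbf{z}\rangle \bmod 2$. If coordinate $j$ is hidden, the AI adversary queries the $j$th basis vector and answers $z_j$. This is correct with probability $3/4$ for the member and $1/2$ for a fresh vector, so the advantage is $1/4$.

An SMI adversary's view is determined by $(\mathbf{x},\mathbf{z})$ and its own coins. Let $P$ and $Q$ be the distributions of this pair for $b=1$ and $b=0$, and put $W=d(\mathbf{x},\mathbf{z})$. Then

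$$
P(\mathbf{x},\mathbf{z})=(3/8)^m\,3^{-W},
\qquad
Q(\mathbf{x},\mathbf{z})=\frac1{m+1}\sum_{\mathbf{y}\in B(\mathbf{x},1)}P(\mathbf{y},\mathbf{z}).
$$

Of the $m$ single-bit flips of $\mathbf{x}$, exactly $W$ move it toward $\mathbf{z}$. Therefore

$$
L:=\frac{Q}{P}=\frac{1+3W+(m-W)/3}{m+1}.
$$

Under $P$, the variable $W$ is binomial with mean $m/4$ and variance $3m/16$. Hence $L$ has mean 1 and variance $\frac{4m}{3(m+1)^2}\le\frac4{3m}$. Every advantage is at most the total variation distance between $P$ and $Q$, which by Cauchy–Schwarz satisfies

$$
\tfrac12\,\mathbb{E}_P|L-1|\le\tfrac12\sqrt{\operatorname{Var}_P L}\le\frac1{\sqrt{3m}}. \qquad ∎
$$

This concerns only the general reduction at a fixed small radius. It does not affect the separation theorem or the experimental measurements in [1].
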